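# Space Lower Bounds for CAS-Based Dictionaries with Guaranteed Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Attiya, Oshman and Schiller recently gave a lock-free linear-probing hash table that reuses deleted cells and whose size need not depend on the number of processes. In their table, a stalled insert keeps its cell even after its key is deleted, so inserts can abort while the table holds no keys. We determine the cost of removing this weakness.

A dictionary has *capacity* $k$ if an insert running alone never aborts when fewer than $k$ keys have had insert activity since they were last deleted. We study deterministic, linearizable, obstruction-free dictionaries over $U$ keys that use $m$ cells of $w$ bits, with any encoding and any single-cell read-modify-write primitives, such as CAS. For unboundedly many processes, capacity $k$ is achievable if and only if $\sum_{j\le k}\binom{\lceil U/m\rceil}{j}\le 2^w$. Assigning every key to a fixed cell is therefore optimal, and for $k\ge w$ nothing is smaller than a $U$-bit vector. With LL/SC, $k+1$ cells of $O(\log U)$ bits suffice.

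A polynomially weaker lower bound on $m$ holds already for $n\ge 6mU8^w$ processes. For tables that store one key and $t$ metadata bits per cell, it implies that capacity 2 requires $t+\log m=\Omega(\log\min\{n,U\})$.

## 1 Introduction

The *capacity* of a hash table is the number of keys it is guaranteed to accept. A sequential linear-probing table with $m$ cells that reuses tombstones has capacity $m$, for every hash function and after any history.

Attiya, Oshman and Schiller [1] showed how to reuse tombstones in a lock-free table with little metadata. For $U$ keys and $n$ processes, their cells have $\log U+O(1)$ bits with LL/SC, and $\log U+\min\{\log m,\log n\}+O(1)$ bits with CAS. In both versions, a table of fixed size can serve any number of processes.

Their specification allows an insert to return ABORT, and the following can happen. An insert writes a tentative copy of its key and stalls. A delete marks the copy as deleted and returns. Only the stalled insert may release the cell. After $m$ repetitions, the dictionary is empty and every insert aborts.

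It is natural to try to repair this by letting other processes take the cell back. We prove that with CAS and many processes, no space-efficient repair exists, even if we give up linear probing, lock-freedom and all bounds on running time.

Call a key *cleared* if it was never inserted, or if a complete delete of it follows all activity so far of inserts of it. A dictionary has *capacity $k$* if an insert that starts when fewer than $k$ keys are uncleared, and runs alone, does not abort. In other words, deleting a key gives its space back even when an insert of that key is stalled.

An *RMW dictionary* is a deterministic, linearizable, obstruction-free dictionary whose shared memory is accessed by single-cell read-modify-write primitives. These include read, write, CAS and fetch-and-add, but not LL/SC. As in [1], inserts and deletes report whether they changed the set. Our first result is an exact characterization.

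**Theorem 1.** *An RMW dictionary for unboundedly many processes, with $m$ cells of $w$ bits and capacity $k\ge1$, exists if and only if*
$$\sum_{j=0}^{k}\binom{\lceil U/m\rceil}{j}\le 2^w. \tag{1}$$
*When (1) holds, there is a lock-free one that uses only read and CAS.*

For $k\ge w$, condition (1) says that $mw\ge U$, so the bit vector is optimal. For cells of $\log U+\log m+O(1)$ bits, as in [1], capacity 2 already forces $U=O(m^3)$. With LL/SC, cells of the same size give capacity $m-1$ (Proposition 5).

The number of processes needed for such a bound is only polynomial in $m$, $U$ and the number of cell values.

**Theorem 2.** *If an RMW dictionary for $n\ge 6mU8^w$ processes has $m$ cells of $w$ bits and capacity $k\ge 1$, then*
$$U<16\,k\,m^4w^2\,2^{w/k}.$$

Thus, when $\log U$ is large compared with $\log(kmw)$, a single cell must be almost wide enough to list all $k$ keys.

For ordinary hash tables, far fewer processes suffice. A table is *tagged*, with $t$ metadata bits, if every cell holds a $t$-bit tag and either $\bot$ or a key on which some operation has been invoked. It is *stable* if a key inserted by an operation that overlaps no other then occupies exactly one cell, which stays unchanged until the next operation on that key. The tables of [1] are tagged and stable.

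**Corollary 3.** *A tagged RMW dictionary for $n$ processes with capacity $k\ge2$ satisfies $t+\log m=\Omega(\log\min\{n,U\})$. If it is stable, the same holds with $m-k+2$ and $U-k+2$ in place of $m$ and $U$.*

In particular, a stable CAS table with constant metadata and $U\ge n+m$ either has capacity at most 1 or gives up $n^{\Omega(1)}$ cells of capacity. Conversely, $\lceil\log(n+1)\rceil$ metadata bits give an obstruction-free CAS table with capacity $m$ (Proposition 6).

**Accounting for stalled operations.** A process stalled before a CAS can be released whenever its cell returns to the expected value. With many such processes, an adversary can steer each cell separately. The difficulty is that every stalled process has a pending operation, which a linearization may use to explain away an anomaly. Creating one anomaly may require many stalled operations.

We overcome this in two ways. For Theorem 1, we eventually wake the stalled operations in memory states that make them fail, so that they explain nothing. It follows that the net number of successful inserts of a key is a sum of contributions from individual cells. This sum takes at most two values, so only one cell contributes. For Theorem 2, we show that a small memory cannot record which keys have stalled operations. This lets us steer the memory using only operations on other keys.

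## 2 Additional Discussion of Related Work

Table 1 compares the capacities discussed in this paper.

| | Primitive | Cell size | Progress | Capacity |
|---|---|---|---|---|
| [1] | LL/SC | $\log U+O(1)$ | lock-free | $\le\max\{0,m-n+1\}$ |
| [1] | CAS | $\log U+\log\min\{m,n\}+O(1)$ | lock-free | $\le\max\{0,m-n+1\}$ |
| Proposition 5 | LL/SC | $\log U+\log m+O(1)$ | lock-free | $m-1$ |
| Proposition 6 | CAS | $\lceil\log(U+n+1)\rceil$ | obstruction-free | $m$ |
| **Theorem 1** | **any RMW** | $\log U+\log m+O(1)$ | **obstruction-free** | $\le 1$ |

*Table 1: Capacity with $m<U$ cells. The last row assumes unboundedly many processes and $U=\omega(m^3)$.*

The closest earlier lower bound we know is by Aksenov, Koval, Kuznetsov and Paramonov [2]. Under assumptions on how elements are stored, they show that an obstruction-free bounded queue built from CAS needs $\Omega(n)$ extra locations, whereas $O(1)$ suffice with LL/SC. They too exploit stale CAS steps. No bound of that form holds for general dictionaries, since a bit vector serves any number of processes. Theorems 1 and 2 make no assumption on the encoding.

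Aghazadeh and Woelfel [3] show that obstruction-free ABA detection needs $n-1$ bounded registers. For bounded CAS objects they prove a time-space tradeoff for wait-free implementations. The space bounds for conditional primitives in [4, 5] also assume wait-freedom. The lower bounds for concurrent hash tables in [6] assume history independence.

We use covering arguments, introduced by Burns and Lynch [7]. As in [3], we also use the fact that a bounded memory must repeat its state. The constructions of Section 4 serve to delimit the lower bounds and use standard ideas: helping a recorded write [8], reserving a cell with a process identifier [9], and claiming a cell before checking for duplicates [1, 10].

## 3 Preliminaries

The shared memory consists of $m$ cells of $w\ge1$ bits. We write $q=2^w$, and denote a *memory state* by $x=(x_1,\dots,x_m)$. Logarithms are in base 2.

Processes are asynchronous and deterministic, so any hash function is fixed. They may run different programs and keep unbounded local state between operations. In an RMW *step*, the local state selects one cell. The new value of the cell, the new local state and any response are functions of the old local state and the old value of the cell.

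By *unboundedly many processes* we mean a countably infinite set, of which finitely many take part in any finite execution [11]. This covers every algorithm whose code does not depend on $n$.

A *dictionary* represents an initially empty subset of a domain of $U$ keys. The operation $\mathsf{insert}(v)$ adds $v$ and returns *true* if $v$ was absent. The operation $\mathsf{delete}(v)$ removes $v$ and returns *true* if $v$ was present. Otherwise they return *false*. An insert may instead return ABORT and have no effect. The lower bounds do not use $\mathsf{lookup}$.

An insert or delete is *successful* if it returns *true*. In any linearization, the successful operations on a key alternate between inserts and deletes, starting with an insert. An implementation is *obstruction-free* if every operation returns when its process runs solo from any reachable configuration.

A key $v$ is *cleared* after a finite execution if no $\mathsf{insert}(v)$ has been invoked, or if some completed $\mathsf{delete}(v)$ was invoked after every invocation and step of an $\mathsf{insert}(v)$. Capacity is defined as in Section 1, with $k\le U$.

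A process is *fresh* if it has not invoked any operation. An execution fragment by fresh processes can be *replayed*, with the same responses, from any configuration that has the same memory state and in which those processes are fresh.

## 4 The Constructions

In each construction, a key enters the set only at a step of an insert of that key. Hence cleared keys are absent, and it suffices to check that a solo insert does not abort when the set is small. We make no claims about step complexity.

**Proposition 4.** *If (1) holds, there is a lock-free CAS dictionary with $m$ cells of $w$ bits and capacity $k$, for any number of processes.*

*Proof.* Split the keys into $m$ groups of size at most $\lceil U/m\rceil$. Cell $i$ encodes the present keys of group $i$, of which there are at most $k$.

An operation reads the cell of its key and returns if no change is needed. An insert aborts if the cell already holds $k$ other keys. Otherwise, the operation applies its change by CAS and retries on failure. Each operation is linearized at its last step, and a CAS fails only if another operation succeeded. ∎

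**Proposition 5.** *With LL/SC, there is a lock-free dictionary with $m\ge2$ cells of $\lceil\log(U+1)\rceil+\lceil\log m\rceil$ bits and capacity $m-1$, for any number of processes. Every SC targets the cell of the process's latest LL.*

*Proof.* There are $m-1$ data cells, each holding a key or $\bot$. A control cell holds a pair $(i,a)$, initially $(1,\bot)$, meaning that data cell $i$ is to be interpreted as holding $a$.

An operation performs LL on the control cell, obtains $(i,a)$, and reads all data cells.

- If data cell $i$ held $a$, the operation computes its response and the change, if any, to one data cell. An insert aborts only if there is no $\bot$. The operation applies SC to the control cell with this change, or with $(i,a)$ if there is none. It returns on success and retries otherwise.
- If not, it performs LL on data cell $i$. If the value differs from $a$ and a read of the control cell then returns $(i,a)$, it applies SC to write $a$. In either case it retries.

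We prove two claims together by induction on time. First, a data cell $i$ is written with $a$ only while the control cell holds $(i,a)$. Second, at a successful SC on the control cell, all data cells hold the values that the operation read.

For the second claim, the first implies that between the LL and the SC only cell $i$ can change, and only to the value $a$ that was read there. For the first claim, a successful helper knows that cell $i$ differed from $a$ from its LL until its SC. By the second claim, no SC could replace $(i,a)$ in the control cell during that time.

Operations are therefore linearized at their successful SC on the control cell. If these stop occurring, cell $i$ eventually holds $a$, and the next complete attempt succeeds. ∎

**Proposition 6.** *There is an obstruction-free CAS dictionary for $n$ processes with $m$ cells and capacity $m$, in which every cell holds a key, a process identifier or $\bot$.*

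*Proof.* A lookup scans the table for its key $v$. A delete scans for $v$, and if it finds $v$, returns the outcome of one CAS from $v$ to $\bot$. An insert by process $p$ repeats the following attempt, starting again whenever a CAS fails.

1. Find the first cell without a key and change it to $p$ by CAS. Abort if the scan finds none.
2. Read every other cell. On seeing $v$, return *false*. On seeing an identifier, change it to $\bot$ by CAS and start again.
3. Change the reserved cell from $p$ to $v$ by CAS, and return *true*.

Only $p$ writes the value $p$. So in a successful attempt, the reserved cell holds $p$ continuously from step 1 to step 3. Suppose two cells hold $v$ at once, and consider the two attempts that wrote these copies. The one that performed step 1 later would have seen the other's identifier or key in step 2, a contradiction.

Let the set consist of the keys stored in cells. Successful operations are linearized at their last CAS, and lookups and inserts that find $v$ at that read. A present key never moves. Hence a scan that misses $v$, or a delete whose CAS fails, overlaps a moment when $v$ is absent.

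A solo insert removes one identifier per restart, so it terminates. It aborts only if $m$ keys are present. ∎

## 5 The Lower Bound for Unboundedly Many Processes

In this section we fix an RMW dictionary with capacity $k\ge1$ for unboundedly many processes, and prove (1).

### 5.1 Basic Properties

A *stage* is a pair $(\alpha,X)$, where $\alpha$ is a finite execution and $X$ is a finite set of processes containing those of $\alpha$. A *continuation* of the stage is a finite fragment $\beta$, by processes outside $X$, such that $\alpha\beta$ is an execution. Any stage $(\alpha\beta,X')$ with $X'\supseteq X$ is *later* than $(\alpha,X)$; here $\beta$ may be empty. For a function $F$ on executions, the stage *attains* the values $F(\alpha\beta)$ over all continuations $\beta$.

**Lemma 7.** *If a stage attains finitely many values of $F$, then it has a later stage $\Sigma$ such that all stages later than $\Sigma$ attain the same set of values.*

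*Proof.* Passing to a later stage can only shrink the attained set. Choose a later stage for which this set is smallest. ∎

Apply the lemma with $F$ giving the final memory state. We obtain a stage $\Sigma_0=(\alpha_0,X_0)$ and a set $P$ of memory states with the following property.

> **(R)** After any continuation of $\Sigma_0$, the memory state is in $P$. From there, fresh processes outside any given finite set can bring the memory to any state in $P$.

### 5.2 Committed Operations

An insert or delete invoked in a continuation of $\Sigma_0$ is *committed* if it has returned *true*, or if it is pending and would return *true* when run solo from every memory state in $P$. For a pending operation, this depends only on the local state of its process.

Let $\Phi_v$ be the number of committed $\mathsf{insert}(v)$ operations minus the number of committed $\mathsf{delete}(v)$ operations. The change in $\Phi_v$ caused by a step depends only on the local state of the process and the value it finds.

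A fragment is *settled* for $v$ if no operation on $v$ invoked in it is both pending and committed at its end. We can settle any continuation by running these operations solo, one after another. Each starts from a state in $P$ and returns *true*, so settling leaves $\Phi_v$ unchanged.

**Lemma 8.** *Let $\Sigma$ be later than $\Sigma_0$ and have $N$ pending operations. Let $\beta_1\cdots\beta_d$ be a continuation of $\Sigma$ whose fragments are settled for $v$ and use disjoint sets of processes. If $\Phi_v$ changes by $\Delta_j$ during $\beta_j$, then $\sum_j|\Delta_j|\le d+N$.*

*Proof.* Every operation on $v$ that is invoked in some $\beta_j$ and remains pending is uncommitted. We extend the execution by handling these operations in turn. For each one, use (R) to reach a state from which it does not return *true*, and run it solo until it returns.

Fix linearization points for the extended execution. The successful operations on $v$ linearized during $\beta_j$ are of two kinds: those that are invoked and return *true* in $\beta_j$, and some number $N_j$ of the operations pending at $\Sigma$. Among the first kind, inserts minus deletes equals $\Delta_j$. Successful operations alternate, so $|\Delta_j|\le1+N_j$. Finally, $\sum_jN_j\le N$. ∎

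The next lemma shows that $\Phi_v$ can eventually be read off the memory.

**Lemma 9.** *There are a stage $\Sigma_1$ later than $\Sigma_0$ and functions $\varphi_v:P\to\mathbb Z$ such that $\Phi_v=\varphi_v(x)$ after every continuation of $\Sigma_1$ that ends in state $x$.*

*Proof.* By settling and applying Lemma 8 with $d=1$, each $\Phi_v$ is bounded on continuations of $\Sigma_0$. We may therefore apply Lemma 7 to the tuple consisting of the memory state and all the $\Phi_v$. Let $\Sigma_1$ be the resulting stage.

Suppose $\Sigma_1$ attains state $x$ with two values $f<f'$ of $\Phi_v$, and take $f'$ as large as possible for $x$. After reaching $(x,f)$, some fragment $\beta$ by fresh processes reaches $(x,f')$. By the choice of $\Sigma_1$, we can also reach $(x,f')$ from $\Sigma_1$ without using the processes of $\beta$. Replaying $\beta$ there gives $(x,2f'-f)$, contradicting the maximality of $f'$. ∎

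### 5.3 Assigning Keys to Cells

**Lemma 10.** *Each $\varphi_v$ depends on at most one cell.*

*Proof.* Consider a step in a continuation of $\Sigma_1$ that changes cell $i$ from $a$ to $a'$ and changes $\Phi_v$ by $\delta$. Pause its process just before the step. Use (R) to reach any $y\in P$ with $y_i=a$, and then let the process take the step. This shows that $y[i\gets a']\in P$ and
$$\varphi_v(y[i\gets a'])-\varphi_v(y)=\delta,$$
independently of $y$.

By (R), any two values that cell $i$ takes in $P$ are joined by a sequence of such steps. Hence $P$ is a product of $m$ sets, and the effect on $\varphi_v$ of changing one cell does not depend on the others. That is, $\varphi_v(x)=\sum_i\varphi_{v,i}(x_i)$ for integer-valued functions $\varphi_{v,i}$.

If two of these functions are non-constant, there are $x,y\in P$ with $\varphi_v(y)\ge\varphi_v(x)+2$. Starting from $\Sigma_1$, let $\beta_1,\dots,\beta_d$ go alternately to $x$ and to $y$, each using fresh processes and then being settled for $v$. Then $|\Delta_j|\ge2$ for all $j\ge2$. This contradicts Lemma 8 for large $d$. ∎

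*Proof of Theorem 1.* Sufficiency is Proposition 4. For necessity, let $N$ be the number of operations pending at $\Sigma_1$, and let one fresh process run $N+1$ rounds solo. In a round, for each set $S$ of at most $k$ keys in turn, it deletes all $U$ keys and then inserts the keys of $S$.

Fix linearization points. Some round contains no point of the $N$ old operations. In that round the set is empty after each sweep of deletes, and no insert aborts. Let $x$ be the memory state after the first sweep of the round, and let $x^S$ be the state after inserting $S$. Then $\varphi_v(x^S)-\varphi_v(x)$ is 1 for $v\in S$ and 0 for $v\notin S$.

So each $\varphi_v$ is non-constant, and by Lemma 10 it depends on exactly one cell. Some cell serves at least $\lceil U/m\rceil$ keys. Distinct sets $S$ of at most $k$ of these keys give distinct values of that cell, which proves (1). ∎

## 6 The Lower Bound for Polynomially Many Processes

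Assume that a dictionary satisfies the hypotheses of Theorem 2 and that $U\ge16km^4w^22^{w/k}$. Set
$$L=mw+1,\qquad \ell=\lfloor km^22^{w/k}\rfloor+1,\qquad s=5Lmq^3,\qquad r=L(s+1).$$
Then $L,\ell\ge2$ and $U\ge2L^2\ell$. Fix $2L^2$ disjoint *blocks* of $\ell$ keys each.

Pair the processes into at least $3mUq^3$ *teams*, each consisting of a *worker* and a *cleaner*. A team is fresh if both its members are.

A *probe* on block $H$ from memory state $x$ is a finite fragment by one team, starting from its initial local states. First the worker runs operations on keys of $H$ solo and stops anywhere, possibly inside an operation. Then the cleaner runs a complete delete of every key of $H$, in a fixed order. A probe leaves all keys of its block cleared.

### 6.1 High-Level Overview

We first find a memory state $z$ and an unused block $V$ such that probes on $V$ from $z$ can be undone by operations on other keys (Section 6.2). This lets us stall operations on $V$ and return to $z$ without creating any additional pending operations on $V$.

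Next, we call a cell *ready* for a key if suitable stalled steps can prepare it for the step at which an insert of that key takes effect. Linearizability implies that no cell is ready for a present key (Section 6.3). On the other hand, every key that can be inserted has a ready cell. A counting argument then shows that some cell needs more than $q$ values (Section 6.4).

### 6.2 Restoring the Memory

We define families of blocks $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_L$ inductively. Suppose $W_j$ is given.

- For a set $X$ of teams, $R_j(x,X)$ is the set of states reachable from $x$ by at most $j$ consecutive probes on blocks of $W_j$, performed by distinct teams outside $X$.
- A probe from $x$ to $y$ is *$j$-erasable* if $R_j(x,X)\cap R_j(y,X)\ne\emptyset$ for every set $X$ of at most $s$ teams.
- A block is *$j$-sticky* at $x$ if more than $r$ teams have a probe on it from $x$ that is not $j$-erasable.
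- A state is *$j$-bad* if at least $L^2$ blocks are $j$-sticky at it.

We obtain $W_{j+1}$ by adding at most $L$ blocks to $W_j$, so that it contains a $j$-sticky block for every $j$-bad state. This can be done greedily. At each $j$-bad state at least half of the blocks are $j$-sticky, so some block serves at least half of the remaining states. There are only $2^{L-1}$ states.

Thus $|W_L|\le L^2$. Let $W$ be the set of keys in the blocks of $W_L$.

**Lemma 11.** *For every state $x$ and every set $X$ of at most $s$ teams, there are $j<L$ and a state $z$ that is not $j$-bad, such that $z$ is reachable from $x$ by at most $L-1-j$ probes on blocks of $W_L$, performed by distinct teams outside $X$.*

*Proof.* Suppose not. For $j=L,\dots,0$ we construct a state $x^j$ and a set $X_j\supseteq X$ such that
$$|X_j|\le s+(L-j)(s+1),\qquad |R_j(x^j,X_j)|\le2^{j-1},$$
and $x^j$ is reachable from $x$ by at most $L-j$ probes on blocks of $W_L$, performed by distinct teams of $X_j\setminus X$. We start with $x^L=x$ and $X_L=X$.

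Given $x^{j+1}$ and $X_{j+1}$, our assumption says that $x^{j+1}$ is $j$-bad. So some block of $W_{j+1}$ is $j$-sticky there. Since $|X_{j+1}|\le r$, some team $T\notin X_{j+1}$ has a probe on this block, from $x^{j+1}$ to a state $y$, that is not $j$-erasable. Let $X'$ be a set of at most $s$ teams witnessing this, and put $X_j=X_{j+1}\cup X'\cup\{T\}$.

The sets $R_j(x^{j+1},X_j)$ and $R_j(y,X_j)$ are disjoint subsets of $R_{j+1}(x^{j+1},X_{j+1})$. Let $x^j$ be whichever of $x^{j+1}$ and $y$ gives the smaller set.

At $j=0$ we obtain $1=|R_0(x^0,X_0)|\le1/2$, a contradiction. ∎

Erasing a probe leads to a state that is reachable from $z$, but we need to return to $z$ itself. For this we prepare stalled processes in advance. A *transition* is a triple $(i,a,a')$ with $a\ne a'$. A process *covers* it if its next step accesses cell $i$ and would change $a$ to $a'$.

**Lemma 12.** *Some execution, by at most $4Lmq^3$ processes and with operations only on $W$, reaches a configuration $C_0$ with sets of values $A_1,\dots,A_m$ and a set of* stocked *transitions such that:*

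*(a) each stocked transition is covered by its own group of $q+1$ processes;*

*(b) stocked transitions of cell $i$ lead from any value in $A_i$ to any other;*

*(c) in every fragment from $C_0$ by at most $2L$ fresh processes, with operations only on $W$, every cell $i$ stays in $A_i$.*

*Proof.* We proceed in rounds, assigning processes to transitions that they cover. A transition is stocked once $q+1$ processes are assigned to it. At the start of a round, let $A_i$ be the strongly connected component of the current value of cell $i$ in the graph of its stocked transitions. Then (a) and (b) hold, and we stop if (c) holds.

Otherwise, take a fragment violating (c). Consider its first step that moves some cell $i$ out of $A_i$, and let $e$ be the transition it performs. If $e$ is not stocked, run the fragment until just before this step and assign the process to $e$. If $e$ is stocked, run the fragment through this step. The processes used take no steps in later rounds.

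There are at most $(q+1)mq(q-1)\le mq^3$ rounds of the first kind. For the second kind, fix a cell. In each round its value either stays in its component or leaves it along a stocked transition. So while its graph is unchanged, it leaves a component at most $q-1$ times. The graph changes at most $q(q-1)$ times, which gives at most $q^3$ such rounds per cell.

Hence there are at most $2mq^3$ rounds, each using at most $2L$ processes. ∎

From $C_0$, let one fresh process delete every key of $W$. Apply Lemma 11 to the resulting state, with $X$ the set of teams that are not fresh, and run the probes it provides. We reach a configuration $C$ whose memory state $z$ is not $j$-bad, and in which all keys are cleared.

Fewer than $L^2$ blocks are $j$-sticky at $z$, and $|W_L|\le L^2$. Fix a block $V\notin W_L$ that is not $j$-sticky at $z$. No operation on a key of $V$ has been invoked.

A team is *good* if it is fresh in $C$ and all its probes on $V$ from $z$ are $j$-erasable. All but at most $s+r$ teams are good.

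**Lemma 13.** *Let $Y$ be a set of at most $q+2$ good teams. Let $\tau_1,\dots,\tau_d$, with $d\le q+1$, be probes on $V$ from $z$ by distinct teams of $Y$. There is a fragment $\tau_1\rho_1\cdots\tau_d\rho_d$ from $C$ in which each $\rho_h$ ends in state $z$, and involves neither a team of $Y$ nor an operation on $V$.*

*Proof.* Suppose $\tau_h$ has just been replayed from state $z$ and has ended in state $y$. Let $X$ consist of $Y$ and all teams that are no longer fresh. Each earlier $\rho$ uses at most $L-1$ fresh teams, so
$$|X|\le4Lmq^3+L+(q+2)+(q+1)(L-1)\le s.$$
Choose $u\in R_j(z,X)\cap R_j(y,X)$, and run at most $j$ probes leading from $y$ to $u$.

Since $u\in R_j(z,X)$, both $z$ and $u$ are reachable from $C_0$ by at most $1+2(L-1-j)+2j\le2L$ fresh processes operating on $W$. By Lemma 12(c), $u_i,z_i\in A_i$ for every $i$.

Move each cell from $u_i$ to $z_i$ along a simple path of stocked transitions. This uses at most one process from each group, so it can be done $q+1$ times. ∎

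### 6.3 Critical Steps

A *run* is a finite sequence of complete operations on $V$, executed solo from $C$ by the worker of a good team. Stopping a run at any point and running the cleaner gives a probe.

Consider a successful $\mathsf{insert}(v)$ in a run. If the worker stops before its first step, the cleaner's $\mathsf{delete}(v)$ returns *false*, as it would if the insert had not been invoked. If the worker stops after its last step, the delete returns *true*.

The *critical* step of the insert is the first step after which the cleaner's delete would return *true*. The preceding steps of the insert are *early*. All steps that are neither critical nor early are *ordinary*.

The *type* of a step records its cell, the values of that cell before and after it, the key of its operation, and which of the three kinds it is. There are at most $3mq^2\ell$ types.

While some type occurs in the runs of at least one but at most $q+1$ remaining teams, discard those teams. Each type causes this at most once. The number of teams that are discarded or not good is at most
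$$s+r+3(q+1)mq^2\ell\le mq^3(5L+6L^2+5\ell)<6mq^3L^2\ell\le3mUq^3.$$
So some team remains. From now on we consider only runs of remaining teams. Every type that occurs then occurs for at least $q+2$ teams.

A value $a$ of cell $i$ is *ready* for $v\in V$ if there are values $a=a_0,a_1,\dots,a_{d+1}$, with $d\ge0$, such that:

- for each $1\le h\le d$, some step in a run changes cell $i$ from $a_{h-1}$ to $a_h$, and this step is early or belongs to an operation on a key other than $v$;
- some critical step of an $\mathsf{insert}(v)$ finds $a_d$ in cell $i$ and leaves $a_{d+1}$ there.

Let $Q_i(a)$ be the set of keys for which value $a$ of cell $i$ is ready.

**Lemma 14.** *If a run $\gamma$ ends in state $y$ with $v\in V$ present, then $v\notin Q_i(y_i)$ for every $i$.*

*Proof.* Suppose $y_i=a_0,\dots,a_{d+1}$ witnesses $v\in Q_i(y_i)$. By removing cycles, assume $d\le q-1$. Choose teams $T_1,\dots,T_d$ with steps of the first $d$ types, and two teams $T,T'$ with steps of the critical type. Since $d+3\le q+2$, these can be distinct from one another and from the team of $\gamma$. Let $Y$ be the set of all $d+3$ teams.

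Let $\tau_1,\dots,\tau_d,\tau,\tau'$ be the probes in which the workers of $T_1,\dots,T_d,T,T'$ stop just before their chosen steps. Let $op$ be the $\mathsf{insert}(v)$ that is pending in $\tau$. Let $\tau^+$ be the probe in which $op$ instead stops just after its critical step.

None of $\tau_1,\dots,\tau_d,\tau$ leaves a $\mathsf{delete}(v)$ pending. Each of them also contains equally many completed successful inserts and deletes of $v$. Indeed, if the pending operation is on another key, the operations on $v$ are sequential and end with a delete. Otherwise, $v$ is absent before the pending insert, and the cleaner's $\mathsf{delete}(v)$ returns *false*.

We build two executions from $C$. In both, every probe is followed by a return to $z$, using Lemma 13.

**Execution 1.** Run the probes $\tau_1,\dots,\tau_d,\tau$, and then replay $\gamma$. Let the workers of $T_1,\dots,T_d$ take one step each, bringing cell $i$ to $a_d$. Let $op$ take its critical step, so the memory state is $y[i\gets a_{d+1}]$. Finally, run $op$ solo until it returns.

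Apart from $op$, completed successful inserts of $v$ outnumber successful deletes of $v$, because of $\gamma$. No $\mathsf{delete}(v)$ is pending. Hence $op$ does not return *true*.

**Execution 2.** Run the probes $\tau^+,\tau_1,\dots,\tau_d,\tau'$, of which there are at most $q+1$, and then replay $\gamma$. Let the workers of $T_1,\dots,T_d,T'$ take one step each. The memory state is again $y[i\gets a_{d+1}]$.

The critical step of $op$ found $a_d$ in both executions. So when run solo now, $op$ gives the same response as in Execution 1, which is not *true*.

However, the cleaner's $\mathsf{delete}(v)$ in $\tau^+$ returned *true*. All other operations on $v$ invoked before that response, except $op$, were completed before $op$ began and left $v$ absent. So $op$ must be successful, a contradiction. ∎

### 6.4 Counting Cell Values

*Proof of Theorem 2.* We use the following consequence of the definition of readiness. In a run, an operation on key $u$ cannot add any key other than $u$ to $Q_i$. Indeed, if the new value of cell $i$ is ready for $v\ne u$, prepending the steps of the operation shows that the old value was ready for $v$ too.

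Among the runs that end with all keys cleared, choose one whose final state $x$ minimizes $\sum_i|Q_i(x_i)|$. The empty run is one such run.

For any $v\in V$, extending the run by $\mathsf{insert}(v)$ gives a successful insert. If its critical step accesses cell $i$, its early steps show that $v\in Q_i(x_i)$. Hence there is a cell $c$ with
$$g:=|Q_c(x_c)|\ge\ell/m>km\,2^{w/k}.$$

Let $S\subseteq Q_c(x_c)$ have size $k$. Extend the run by inserting the keys of $S$, reaching state $y$. These inserts succeed because the capacity is $k$. Then delete the keys of $S$, reaching state $x'$ with all keys cleared. By Lemma 14 and the observation above, every cell $i$ satisfies
$$Q_i(y_i)\subseteq Q_i(x_i)\setminus S,\qquad Q_i(x'_i)\subseteq Q_i(y_i)\cup S.$$
The choice of $x$ now gives
$$\sum_i|Q_i(x_i)\setminus Q_i(y_i)|\le\sum_i\bigl(|Q_i(x'_i)|-|Q_i(y_i)|\bigr)\le km.$$

Thus $S$ is contained in $Q_c(x_c)\setminus Q_c(y_c)$, a set of at most $km$ keys determined by the value $y_c$. Each value of cell $c$ therefore accounts for at most $\binom{km}{k}$ sets $S$, and
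$$2^w\ge\binom gk\Big/\binom{km}k\ge\Bigl(\frac g{km}\Bigr)^k>2^w,$$
a contradiction. ∎

### 6.5 Tagged Tables

*Proof of Corollary 3.* Let $\lambda=\lceil\log m\rceil$ and $a=2t+10\lambda+40$. We show that
$$\log\min\{n,U\}<11t+41\lambda+163.$$

Suppose not, and restrict all operations to $U'=2^a-1$ keys. Each cell then takes at most $2^w$ values, where $w=a+t$, and $n\ge 2^{3+\lambda+a+3w}\ge6mU'8^w$. Theorem 2 with capacity 2 gives
$$a-1<5+4\lambda+2\log w+w/2.$$
Put $\mu=t/2+\lambda$. Since $w\le10\mu+40$, this implies $\mu+14<2\log(10\mu+40)$, which is false for all $\mu\ge0$.

If the table is stable, first insert $k-2$ keys sequentially and never operate on them again. Their cells never change, and they appear in no other cell. The remaining $m-k+2$ cells form a tagged dictionary with capacity 2 on the remaining $U-k+2$ keys, and the first part applies to it. ∎

## 7 Summary and Discussion

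The CAS table of [1] can have a size independent of $n$, and it lets stalled inserts hold cells. We showed that the first property cannot be combined with guaranteed capacity, except at the cost of assigning keys to cells statically. With LL/SC the two are compatible. This also bears on the question in [1] about succinct lock-free dictionaries. With $w$-bit CAS cells, capacity at least $w$ and unboundedly many processes, the optimum is a bit vector, however few keys are stored.

Our bounds concern worst-case guarantees, and do not exclude tables that abort with small probability over the choice of a hash function. One could also define capacity by allowing an insert to abort only when at least $k$ keys are present at its linearization point. The proof of Theorem 1 works unchanged for that definition, since the chosen round has no aborts under it either. We have proved Theorem 2 and Corollary 3 only for the definition using cleared keys.

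Two questions remain open. The first is whether a stable CAS table with constant metadata must give up $\Omega(\min\{n,m\})$ cells of capacity, as the table of [1] does; Corollary 3 gives only a small power of $n$. The second is whether Proposition 6 can be made lock-free with $O(\log n)$ metadata bits.
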